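# HOW SMALL CAN A CERTIFIABLE EIGEN-GAP BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a rank-one residual direction can be certified against an unknown, possibly contaminated background. A recent audit procedure does so once the whitened eigen-gap exceeds a bound that grows with the squared condition number. For Gaussian samples in growing dimension, we replace this sufficient condition by the exact boundary.

The boundary is the gap at which an outlier leaves the Fisher-matrix spectrum, previously known as a limit of spectral methods. We prove that it limits every procedure in the worst case over backgrounds. Above it, we find the minimax certified radius of the calibrated direction, including its constant. For the residual direction we find the squared radius within a factor $1-\gamma/3$, where $\gamma$ is the dimension divided by the total sample size.

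One procedure attains these bounds. It is valid in finite samples and needs neither a spectral floor nor a spike guard. The converse rests on an explicit prior that makes the hidden direction exactly uniform in Gram–Schmidt coordinates.

## 1 INTRODUCTION

An audit that abstains leaves a practical question open: was the evidence insufficient, or was the audit too cautious? Answering it requires a certificate together with a proof that no other certificate does better.

Anonymous (2026) compare an analysis covariance $\Sigma=C+\beta v_\star v_\star^\top$ with a contaminated reference $C_\varepsilon=C+\varepsilon\beta v_\star v_\star^\top$. They show that the whitened gap is

$$\delta_\star(\varepsilon)=\frac{(1-\varepsilon)A}{1+\varepsilon A},\qquad A=\beta v_\star^\top C^{-1}v_\star. \tag{1}$$

The guarantees for their Contrast Audit Procedure (CAP; their Thms. 3.3 and 4.1 and Cor. 5.1) require

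$$C_\varepsilon\succeq\mu I,\qquad \eta\le\frac\mu4,\qquad \delta_\star\ge\frac{8\eta}{\mu}\Big(1+\frac{\|\Sigma\|}{\mu}\Big), \tag{2}$$

where $\eta$ bounds the covariance errors in operator norm. Their residual angle also requires $\varepsilon=0$ and $\beta>4\eta$. Table 1 shows what replaces these conditions.

**Table 1:** Asymptotic certification limits. The normalised gap $s$ and the radii $r_u,r_v$ are defined in §2. Radii are squared sines, so radius 1 is vacuous.

| Regime | Direction | Lower bound for every valid procedure | Attained by Alg. 1 |
|---|---|---|---|
| $s\le1$ | either | $1$ | $1$ |
| $s>1$ | calibrated | $r_u$ | $r_u$ |
| $s>1$ | residual | $(1-\gamma/3)\,r_v$ | $r_v$ |

**Related work.** CAP returns the contrastive PCA direction of Abid et al. (2018). The outlier threshold of the Fisher matrix $\hat C^{-1}\hat\Sigma$ is due to Nadakuditi & Silverstein (2010); see also Wang & Yao (2017). Two papers are closest to ours.

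- Gavish et al. (2022) compute and estimate the limiting angles of whitened and recoloured singular vectors. They assume proportional growth, a bounded background spectrum and random signal directions, and they optimise within a family of shrinkage rules. Our directions and the idea of a plug-in radius come from this line of work.
- Johnstone & Onatski (2020) prove contiguity below the threshold, for the experiment that retains only the generalised eigenvalues.

For a known background, unrestricted limits are available, and the threshold is smaller (Miolane, 2017; Perry et al., 2018).

**Research gap.** The Fisher-matrix results do not bound arbitrary procedures. Invariance does not supply such a bound, because the general linear group is not amenable and its best equivariant rules can fail to be minimax (James & Stein, 1961). Giri et al. (1963) and Giri & Kiefer (1964) met this obstacle for Hotelling's test by combining the triangular group with a least favourable prior. We follow that strategy. To our knowledge, no sharp bound for arbitrary direction estimates was known in the present model.

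**Our contributions.** **(1)** We prove a sharp converse for all estimators and certificates (§3). **(2)** We match it in relative error, uniformly over backgrounds and gaps, including when the samples far outnumber the dimension (§4). **(3)** We remove the floor, the condition number and the spike guard from (2) under CAP's own sub-Gaussian assumption (§4). **(4)** We give a finite-sample procedure that works up to the critical contamination level (§5).

## 2 PROBLEM FORMULATION: MODELS AND CERTIFICATES

**Definition 2.1 (Models of gap $\delta$).** The class $\mathcal M(\delta)$ contains all pairs $(\Sigma,C_\star)$ with

$$C_\star\succ0,\qquad \Sigma=C_\star+\beta_\star v_\star v_\star^\top,\qquad \|v_\star\|=1,\qquad \beta_\star v_\star^\top C_\star^{-1}v_\star=\delta.$$

For $\delta>0$, the *residual direction* is $v_\star$ and the *calibrated direction* is $u_{\rm snr}\propto C_\star^{-1}v_\star$. Contamination is the case $C_\star=C_\varepsilon$, $\delta=\delta_\star(\varepsilon)$.

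**Assumption 2.1 (Gaussian sampling).** We observe $T\ge1$ vectors from $\mathcal N(0,\Sigma)$ and $T_c>n$ vectors from $\mathcal N(0,C_\star)$, all independent, in dimension $n\ge2$. Their second-moment matrices are $\hat\Sigma$ and $\hat C$.

**Assumption 2.2 (Growth).** In asymptotic statements, $n\to\infty$, $\limsup n/T<\infty$ and $\limsup n/T_c<1$. Either ratio may tend to zero, and $\delta$ may vary with $n$.

We write $X\simeq Y$ when $X/Y\to1$ in probability.

**Errors.** Let $S=T\hat\Sigma+T_c\hat C$, and define

$$\mathcal E_u(\tilde u)=\sin^2\angle(S^{1/2}\tilde u,S^{1/2}u_{\rm snr}),\qquad \mathcal E_v(\tilde v)=\sin^2\angle(S^{-1/2}\tilde v,S^{-1/2}v_\star).$$

Since $S$ is observed, a bound on either error describes an observable cone. Prop. 4.1 converts the second error to a Euclidean angle.

**Definition 2.2 (Valid procedure).** A procedure, possibly randomised, either abstains or returns $(\tilde u,\tilde v,R_u,R_v)$. It is *valid at level $\alpha\in(0,1)$* if both conditions hold:

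- In each model of $\mathcal M(0)$, it returns with probability at most $\alpha$.
- In each model with $\delta>0$, it returns with $\mathcal E_u(\tilde u)>R_u$ or $\mathcal E_v(\tilde v)>R_v$ with probability at most $\alpha$.

**Critical quantities.** Put $N=T+T_c$, $p=T/N$, $q=T_c/N$ and $\gamma=n/N$. Define

$$s=\sqrt{\frac{(1-\gamma)pq}{\gamma}}\,\frac{\delta}{1+p\delta},\qquad \omega=\frac{(1-\gamma)(1+\delta)}{(1+p\delta)^2},\qquad \kappa=\frac{(s^2-1)_+}{(s^2-1)_++\omega}, \tag{3}$$

$$r_u=1-\kappa,\qquad r_v=1-(1-\gamma)\kappa. \tag{4}$$

With $\gamma_1=n/T$ and $\gamma_2=n/T_c$, we have $s>1$ exactly when $\delta$ exceeds

$$\delta_c=\frac{\gamma_2+\sqrt{\gamma_1+\gamma_2-\gamma_1\gamma_2}}{1-\gamma_2}.$$

## 3 NON-CERTIFIABILITY AND THE SMALLEST POSSIBLE RADIUS

Our main result places no invariance or computational restriction on the estimator.

**Theorem 3.1 (Converse for all estimators).** *Let Assumptions 2.1–2.2 hold, with $\delta>0$ and $\gamma s^2=O(1)$. There are priors on $\mathcal M(\delta)$ with the following property. For every sequence of randomised estimators $(\tilde u,\tilde v)$, which may know $\delta$, and every $\iota>0$,*

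$$\mathcal E_u(\tilde u)\ge(1-\iota)r_u\qquad\text{and}\qquad \mathcal E_v(\tilde v)\ge(1-\iota)\Big(r_v-\frac{\gamma^2\kappa}{3}\Big) \tag{5}$$

*hold with prior-averaged probability tending to one. In particular, both errors tend to one if $\limsup s\le1$.*

The condition $\gamma s^2=O(1)$ holds whenever any one of $s$, $\delta$ and $T_c/T$ is bounded. Since $r_v\ge\gamma$, the last bracket in (5) is at least $(1-\gamma/3)r_v$.

**Corollary 3.1 (Converse for all certificates).** *In the setting of Thm. 3.1, consider any valid procedure. There are models in $\mathcal M(\delta)$ in which it returns a radius below the corresponding bound in (5) with probability at most $\alpha+o(1)$.*

*Remark 3.1 (Scope).* The converse is a worst-case statement over unrestricted backgrounds. A procedure tailored to a particular background can do better at that background.

## 4 SUPERCRITICAL GAPS ALLOW OPTIMAL CERTIFICATION

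Let $\hat\Sigma\hat u=\hat\lambda\hat C\hat u$ be the leading generalised eigenpair, scaled so that $\hat u^\top S\hat u=1$. Set $\hat v=S\hat u\propto\hat C\hat u$. Put

$$\ell_1=\frac{p\hat\lambda}{p\hat\lambda+q},\qquad a=p(1-\gamma)+q\gamma,\qquad b=\sqrt{pq\gamma(1-\gamma)},$$

and define $\hat s\ge1$ by

$$\hat s+\hat s^{-1}=\max\{2,(\ell_1-a)/b\}. \tag{6}$$

Let $\hat r_u,\hat r_v$ be the values of (4) at the gap whose normalised value in (3) is $\hat s$.

**Theorem 4.1 (Attained and observable radii).** *Under Assumptions 2.1–2.2, along every sequence of models with $\delta>0$,*

$$\hat s\simeq\max(1,s),\qquad \mathcal E_u(\hat u)\simeq\hat r_u\simeq r_u,\qquad \mathcal E_v(\hat v)\simeq\hat r_v\simeq r_v.$$

These are relative statements, so they stay informative when the errors vanish. For example, $r_u\simeq n(1+\delta)\delta^{-2}(T^{-1}+T_c^{-1})$ as $s\to\infty$.

**Euclidean angle.** Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^{n-1}$. For fixed $S$, let $q_{\alpha'}(S)$ be the $(1-\alpha')$-quantile of $\sum_{i<n}\lambda_i(S)\vartheta_i^2$, with eigenvalues in decreasing order.

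**Proposition 4.1 (Euclidean conversion).** *Under Assumption 2.1 with $\delta>0$, with probability at least $1-\alpha'$,*

$$\sin^2\angle(\hat v,v_\star)\le \mathcal E_v(\hat v)\,q_{\alpha'}(S)/\|\hat v\|^2 .$$

**Beyond Gaussian samples.** The next statement is deterministic. It is an elementary relative perturbation bound in the tradition of Stewart & Sun (1990).

**Proposition 4.2 (Closed-form certificate).** *Suppose that $(1-a_0)\Sigma\preceq\hat\Sigma\preceq(1+a_0)\Sigma$ and $(1-a_0)C_\star\preceq\hat C\preceq(1+a_0)C_\star$, where $0<a_0<1$. The guard $\hat\lambda>(1-a_0)^{-2}$ fails if $\delta=0$. It passes if $a_0\le1/4$ and $\delta\ge8a_0$. Whenever it passes,*

$$\sin\angle(\hat C^{-1/2}\hat v,\hat C^{-1/2}v_\star)\le\varrho:=\frac{a_0}{(1-a_0)(\sqrt{\hat\lambda}-1)}<1,$$

*and $\sin\angle(\hat v,v_\star)\le\varrho\,\|\hat C\|^{1/2}\|\hat C^{-1/2}\hat v\|/\|\hat v\|$.*

For sub-Gaussian samples, apply Lem. A.1 of Anonymous (2026) to the whitened vectors. This gives the hypothesis with their probability $1-2e^{-t}$, where $a_0$ is the larger of their two relative radii. Their $\eta$ is at least $a_0\mu$, so (2) implies $a_0\le1/4$ and $\delta\ge16a_0$. Our guard therefore passes throughout the range (2).

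In their Gaussian example ($n=2$, $C=I$, $\beta=2$, $t=3$), our sufficient condition holds at $T=T_c=1{,}400$, although the radius is still wide there. Their Table 10 lists $737{,}373$.

## 5 A ONE-GUARD AUDIT PROCEDURE

The law of $(\hat\lambda,\mathcal E_u(\hat u),\mathcal E_v(\hat v))$ depends on the model only through $\delta$ (Lem. A.1). Two constants can therefore be fixed from $(n,T,T_c,\alpha)$ alone. The first is the $(1-\alpha)$-quantile $\lambda_\alpha$ of $\hat\lambda$ at $\delta=0$, which is Roy's critical value. The second is

$$k_\alpha=\inf\Big\{k\ge1:\ \sup_{\delta>0}\mathbb P_\delta\big(\mathcal E_u(\hat u)>k\hat r_u\ \text{ or }\ \mathcal E_v(\hat v)>k\hat r_v\big)\le\alpha\Big\},$$

with $\inf\emptyset=\infty$.

> **Algorithm 1** (requires independent analysis and reference samples)
> 1. Compute $\hat\lambda$, $\hat u$ and $\hat v$.
> 2. If $\hat\lambda\le\lambda_\alpha$, **abstain**.
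> 3. Otherwise **return** $(\hat u,\hat v,k_\alpha\hat r_u,k_\alpha\hat r_v)$.

**Corollary 5.1 (Guarantees and critical contamination).** *Let Assumption 2.1 hold.*

(i) *Alg. 1 is valid at level $\alpha$ at every sample size.*

(ii) *Under Assumption 2.2, $k_\alpha\to1$. If $\liminf s>1$, Alg. 1 returns with probability tending to one. Its radii satisfy $R_u\simeq r_u$ and $R_v\simeq r_v$, and $r_u,r_v$ stay bounded away from one.*

(iii) *Suppose also that $\gamma_1,\gamma_2$ converge, and let $\delta_c$ denote its limit. Fix $A>\delta_c$ and $\varepsilon\in[0,1)$ in (1), and put*

$$\varepsilon_c=\frac{A-\delta_c}{A(1+\delta_c)}.$$

*If $\varepsilon<\varepsilon_c$, the conclusion of (ii) holds for every background. If $\varepsilon\ge\varepsilon_c$, then for every $\iota>0$ and every valid procedure, there are models with these $A,\varepsilon$ in which it returns a radius below $1-\iota$ with probability at most $\alpha+o(1)$.*

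## 6 CONCLUSION AND FUTURE WORK

Against an unrestricted Gaussian background, the boundary for direction certification is $\delta_c$, and one guard reaches it. The minimax radius is determined exactly for the calibrated direction, and for the residual direction when $\gamma\to0$.

Three questions remain open. We have not closed the factor $1-\gamma/3$ for the residual direction. The converse omits the regime $\gamma s^2\to\infty$. Finally, we claim no optimal constants for the Euclidean radius or for non-Gaussian samples.

## A DETAILED PROOFS

**Proof map.** App. A.1 analyses the row space of the data. App. A.2 builds a prior under which the rest of the data is nearly uninformative. Apps. A.3–A.4 prove Thm. 3.1, and Apps. A.5–A.7 prove the remaining claims. Limits of random quantities are in probability.

### A.1 Shared lemmas (row space and spectrum)

Define

$$\sigma_+=\sqrt{\frac{p\gamma}{q(1-\gamma)}},\qquad \sigma_-=\sqrt{\frac{q\gamma}{p(1-\gamma)}},\qquad x=\frac{p(1+\delta)}{1+p\delta},\qquad \theta_0=\frac{\gamma s}{1-\gamma}=\sigma_+\sigma_-s.$$

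Substitution gives

$$\begin{gathered}b\sigma_+=p\gamma,\quad b\sigma_-=q\gamma,\quad b/\sigma_+=q(1-\gamma),\quad b/\sigma_-=p(1-\gamma),\quad 1-a=b(\sigma_++\sigma_+^{-1}),\\ x=p(1+\sigma_-s),\qquad 1-x=q(1-\sigma_+s),\qquad \omega=(1-\gamma)(1+\sigma_-s)(1-\sigma_+s).\end{gathered} \tag{7}$$

Here $\sigma_+^2\le n/T_c<1$, and $s$ increases from $0$ to $1/\sigma_+$ as $\delta$ increases from $0$ to $\infty$. Since $\ell_1<1$, we have $\hat s<1/\sigma_+$, so $\hat r_u,\hat r_v$ are well defined.

Under Assumption 2.2, $\sigma_+$ and $\gamma$ stay bounded away from one. Moreover $\theta_0\le\sigma_-=O(1)$, $\gamma=O(b)$ and $\omega=O(1+s)$.

Let $Z\in\mathbb R^{n\times N}$ list the analysis vectors and then the reference vectors, so $S=ZZ^\top$. Let $P$ project $\mathbb R^N$ onto its first $T$ coordinates, and put $D=(I+\delta P)/(1+p\delta)$. Let $W$ be the row space of $Z$ and $J$ the compression of $P$ to $W$. Write $\ell_1\ge\dots\ge\ell_n$ for the eigenvalues of $J$ and $\xi_1,\dots,\xi_n$ for an orthonormal eigenbasis chosen from $W$ alone. Set $\tilde J=(J-aI)/b$, with eigenvalues $t_i$.

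**Lemma A.1 (Row-space form).** *The laws of $Z$ in $\mathcal M(\delta)$ are exactly those of*

$$Z=MZ_0,\qquad Z_0=\bar wz^\top+(I-\bar w\bar w^\top)G. \tag{8}$$

*Here $M$ is invertible, $\bar w$ is a unit vector, $z\sim\mathcal N(0,D)$, and $G$ is an independent standard Gaussian matrix.*

*Let $\zeta=z/\|z\|$, let $H$ be the row space of $(I-\bar w\bar w^\top)G$, and let $h$ be a unit normal to $H$ in $W=H+\mathbb R\zeta$. Then $H$ is a uniform $(n-1)$-dimensional subspace independent of $z$, and $\sin^2\angle(h,\zeta)\simeq\gamma$. For $\delta>0$,*

$$\mathcal E_u(\tilde u)=\sin^2\angle(Z^\top\tilde u,\zeta),\qquad \mathcal E_v(\tilde v)=\sin^2\angle(Z^\top S^{-1}\tilde v,h). \tag{9}$$

*Also $Z^\top\hat u=Z^\top S^{-1}\hat v=\pm\xi_1$.*

*Proof.* Model (8) has $p\Sigma+qC_\star=MM^\top$ and $\Sigma-C_\star=\frac{\delta}{1+p\delta}M\bar w\bar w^\top M^\top$. Its gap is therefore $\delta$, with $v_\star\propto M\bar w$ and $u_{\rm snr}\propto M^{-\top}\bar w$. Every model arises by taking $M=(p\Sigma+qC_\star)^{1/2}$.

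Now $Z^\top u_{\rm snr}\propto z$. Also $H=\{Z^\top f:f\perp v_\star\}$, which is orthogonal to $Z^\top S^{-1}v_\star$. This proves (9). The last claim follows from $ZPZ^\top=T\hat\Sigma$. Finally, $\sin^2\angle(h,\zeta)$ is the squared length of the projection of $\zeta$ on $H$. Its law is $\mathrm{Beta}(\frac{n-1}2,\frac{N-n+1}2)$. □

**Lemma A.2 (Null edge).** *If $\delta=0$, then $t_1\le2+o_P(1)$.*

*Proof.* We use the inequality of Gordon (1985). Suppose centred Gaussian processes satisfy $\mathbb E(X_{ij}-X_{kl})^2\le\mathbb E(Y_{ij}-Y_{kl})^2$, with equality when $i=k$. Then $\mathbb E\max_i\min_jX_{ij}\le\mathbb E\max_i\min_jY_{ij}$.

For small $\iota>0$, put $\psi=\arcsin\sqrt p+\arcsin((1+\iota)\sqrt\gamma)<\pi/2$. Write $Z_0=[G_1\ G_2]$ and

$$F=\max_{\|f\|=1}\big(\cos\psi\,\|G_1^\top f\|-\sin\psi\,\|G_2^\top f\|\big)=\max_{f,d_1}\min_{d_2}f^\top Z_0d,$$

where $d=(d_1\cos\psi,d_2\sin\psi)$ and $d_1,d_2$ are unit vectors. Compare with $\langle g,f\rangle+\langle g',d\rangle$ for independent standard Gaussian $g,g'$. Its squared increments are larger by $2(1-\langle f,f'\rangle)(1-\langle d,d'\rangle)$. Hence

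$$\mathbb EF\le\sqrt n+\sqrt T\cos\psi-(\sqrt{T_c}-1)\sin\psi\le1-\iota\sqrt n.$$

Since $F$ is 1-Lipschitz in $Z_0$, it is negative with probability tending to one. In that case

$$\ell_1<\sin^2\psi\le\big(\sqrt{p(1-\gamma)}+(1+\iota)\sqrt{q\gamma}\big)^2=a+2b+O(\iota)b.\qquad\square$$

The next reduction adapts the Jacobi matrix models of Killip & Nenciu (2004) and Edelman & Sutton (2008). Starting it at the spike follows Bloemendal & Virág (2013).

**Lemma A.3 (Tridiagonal form).** *For large $n$, there is any fixed number of orthonormal vectors $f_1=\zeta,f_2,\dots$ in $W$ with $\tilde Jf_k\in\operatorname{span}(f_{k-1},f_k,f_{k+1})$, such that the following hold.*

(i) *The corner entries satisfy*

$$\tilde J_{11}=s+\theta_0+\sigma_+-\sigma_-+o_P(1+s),\quad \tilde J_{12}^2\simeq\frac{\omega}{(1-\gamma)^2},\quad 1-J_{11}\simeq1-x,\quad \tilde J_{22}=O_P(1).$$

*For fixed $k\ge3$, $\tilde J_{k-1,k}\to1$ and $\tilde J_{kk}\to0$.*

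(ii) *Let $K$ be the compression of $\tilde J$ to $W\cap\zeta^\perp$, and let $\mathcal G(t)=\langle f_2,(t-K)^{-1}f_2\rangle$. Then $\lambda_1(K),\lambda_2(K)\to2$. Locally uniformly in $\sigma>1$, the function $1/\mathcal G(\sigma+\sigma^{-1})-\sigma-\theta_0$ and its derivative tend to zero. If $t\to\infty$, then $t\mathcal G(t)\to1$ and $t^2\mathcal G'(t)\to-1$.*

*Proof.* Start with $V_1=\mathbb R^N$, $\zeta_1=\zeta$ and $W_1=W\cap\zeta^\perp$. At stage $k$, the space $V_k$ is $P$-invariant, and $W_k$ is a uniform $(n-k)$-dimensional subspace of $V_k\cap\zeta_k^\perp$.

Put $x_k=\|P\zeta_k\|^2$ and write $P\zeta_k=x_k\zeta_k+\sqrt{x_k(1-x_k)}\,\zeta_k'$ with a unit vector $\zeta_k'\perp\zeta_k$. Remove the $P$-invariant plane $\operatorname{span}(\zeta_k,\zeta_k')$ from $V_k$ to obtain $V_{k+1}$. Write the projection of $\zeta_k'$ on $W_k$ as $\sqrt{\pi_k}f_{k+1}$, and set $W_{k+1}=W_k\cap f_{k+1}^\perp$. Then

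$$f_{k+1}=\sqrt{\pi_k}\,\zeta_k'+\sqrt{1-\pi_k}\,\zeta_{k+1}$$

for a unit vector $\zeta_{k+1}\in V_{k+1}$. By invariance under rotations of $V_{k+1}$, the pair $(\zeta_{k+1},W_{k+1})$ is uniform given the earlier stages and $\pi_k$. Thus

$$\pi_k\sim\mathrm{Beta}\big(\tfrac{n-k}2,\tfrac{N-n-k+1}2\big),\qquad x_{k+1}\sim\mathrm{Beta}\big(\tfrac{T-k}2,\tfrac{T_c-k}2\big).$$

With $\pi_0=0$, the construction gives $Pf_k\perp W_{k+1}$ and

$$J_{kk}=\pi_{k-1}(1-x_{k-1})+(1-\pi_{k-1})x_k,\qquad J_{k,k+1}=\sqrt{(1-\pi_{k-1})x_k(1-x_k)\pi_k}.$$

The gap enters only through $x_1=(1+\delta)x_1^0/(1+\delta x_1^0)\ge x_1^0$, where $x_1^0\sim\mathrm{Beta}(\frac T2,\frac{T_c}2)$ is independent of the later stages.

Each of $x_1^0,x_2,x_3,\dots$ equals $p+O_P(\sqrt{pq/N})$. This error is $o_P(\min(b,p,q))$. Also $\pi_k\simeq\gamma=O(b)$, and

$$x_1-x=\frac{(1+\delta)(x_1^0-p)}{(1+\delta x_1^0)(1+p\delta)}=o_P(\omega b),\qquad x_1\simeq x,\qquad 1-x_1\simeq1-x.$$

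Together with (7), these estimates prove (i).

Replacing $x_1$ by $x_1^0$ turns $K$ into a matrix $K^0$ with the null law. The two satisfy

$$K=K^0-\theta f_2f_2^\top,\qquad 0\le\theta=\pi_1(x_1-x_1^0)/b=\theta_0+o_P(1).$$

Each fixed diagonal entry of $K^0$ tends to $0$, and each fixed off-diagonal entry next to the diagonal tends to $1$. By convergence of moments, its spectral measure at $f_2$ tends to the semicircle law on $[-2,2]$. Lem. A.2 and interlacing give $\lambda_1(K^0)\le2+o_P(1)$. Hence $\lambda_1(K^0),\lambda_3(K^0)\to2$, and so $\lambda_1(K),\lambda_2(K)\to2$.

The transform $\mathcal G_0$ of $K^0$ tends, with its derivative, to the semicircle transform. That transform equals $1/\sigma$ at $\sigma+\sigma^{-1}$, and $1/\mathcal G=1/\mathcal G_0+\theta$. For the last claim, the spectral measure of $K$ at $f_2$ has second moment $O_P(1)$ and is supported below $2+o_P(1)$. □

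**Lemma A.4 (Leading eigenvectors).** *Put $c_i=\langle\zeta,\xi_i\rangle$. Then*

$$\hat s\simeq\max(1,s),\qquad 1-c_1^2\simeq\hat r_u\simeq r_u,\qquad c_2^2=o_P(r_u).$$

*Proof.* It suffices to treat subsequences on which $\gamma,\sigma_\pm,\theta_0,\kappa$ converge and $s\to s_\infty\in[0,\infty]$.

*Eigenvalues.* Interlacing gives $t_2\to2$ and $t_1\ge2-o_P(1)$. For $t>\lambda_1(K)$, the Schur complement shows that $t_1>t$ exactly when $t-\tilde J_{11}-\tilde J_{12}^2\mathcal G(t)<0$. If $s_\infty<\infty$, this expression at $t=\sigma+\sigma^{-1}$ equals, up to $o_P(1)$,

$$\sigma+\frac1\sigma-(s+\theta_0+\sigma_+-\sigma_-)-\frac{\omega}{(1-\gamma)^2(\sigma+\theta_0)}=\frac{(\sigma-s)(\sigma-\sigma_+)(\sigma+\sigma_-)}{\sigma(\sigma+\theta_0)}.$$

The factorisation follows from (7). For $\sigma>1$ its sign is that of $\sigma-s$, so $\hat s\to\max(1,s_\infty)$.

If $s_\infty=\infty$, then $\gamma\to0$ because $\theta_0$ is bounded. In this case $t_1\ge\tilde J_{11}\simeq s$ and $t_1-\tilde J_{11}=\tilde J_{12}^2\mathcal G(t_1)=O_P(1)$. Thus $\hat s\simeq s$.

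*The outlier.* Suppose $s_\infty>1$. Since $s+\theta_0=s/(1-\gamma)$, Lem. A.3 gives

$$\mathcal G(t_1)\simeq\frac{1-\gamma}{s},\qquad -\mathcal G'(t_1)\simeq\frac{(1-\gamma)^2}{s^2-1}.$$

The leading eigenvector is proportional to $f_1+\tilde J_{12}(t_1-K)^{-1}f_2$. Therefore

$$\frac{1-c_1^2}{c_1^2}=-\tilde J_{12}^2\mathcal G'(t_1)\simeq\frac{\omega}{s^2-1},$$

which yields $1-c_1^2\simeq r_u$.

Next, $1-\ell_1=1-J_{11}-b\tilde J_{12}^2\mathcal G(t_1)$. By (7), the last term is asymptotic to $(1-x)\big(\gamma+(1-\gamma)\sigma_+/s\big)$, whose second factor stays bounded away from one. Hence

$$1-\ell_1\simeq q(1-\gamma)(1-\sigma_+s)(1-\sigma_+/s).$$

By (6)–(7), the same formula holds exactly with $\hat s$ in place of $s$. Thus $1-\sigma_+\hat s\simeq1-\sigma_+s$. The product formula for $\omega$ in (7) now gives $\hat r_u\simeq r_u$.

*Edge eigenvectors.* Let $\psi$ be a unit eigenvector whose eigenvalue $t$ tends to $2$, and put $\psi_k=\langle\psi,f_k\rangle$. For fixed $k\ge3$, row $k$ of the eigenvector equation gives $\psi_{k-1}-2\psi_k+\psi_{k+1}\to0$. Hence $\psi_k=2\psi_{k+j}-\psi_{k+2j}+o_P(1)$ for $k\in\{2,3\}$ and fixed $j$.

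Averaging over $j\le m$ gives $|\psi_k|\le3/\sqrt m+o_P(1)$ for every $m$, so $\psi_2,\psi_3\to0$. Rows two and one then give

$$\sqrt\omega\,\psi_1\to0,\qquad (t-\tilde J_{11})\psi_1=o_P(\sqrt\omega). \tag{10}$$

If $\lim\kappa<1$, then $\omega$ is bounded below, by (7) when $s_\infty\le1$ and by (3) otherwise. The first relation in (10) gives $\psi_1^2=o_P(r_u)$.

If $\kappa\to1$, then $s_\infty>1$ and $\omega=o(s^2)$. So $t_1-\tilde J_{11}=O_P(\omega/s)=o_P(s)$, and $\tilde J_{11}-t$ is of order $s$. The second relation gives $\psi_1^2=o_P(\omega/s^2)=o_P(r_u)$.

Apply this to $\xi_2$. When $s_\infty\le1$, apply it also to $\xi_1$. Then $1-c_1^2$, $r_u$ and $\hat r_u$ all tend to one. □

**Lemma A.5 (The remainder cannot be predicted).** *Let $\zeta_\perp=\zeta-c_1\xi_1$. Suppose $e\in W$ has $\|e\|\le1$ and is conditionally independent of $\zeta$ given $W$. Then $\langle e,\zeta_\perp\rangle=o_P(\|\zeta_\perp\|)$.*

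*Proof.* The law of $W$ given $\zeta$ does not depend on $\delta$. At $\delta=0$, the vector $\zeta$ is uniform on the sphere of $W$. In general, its conditional density is therefore proportional to the angular Gaussian density

$$(\zeta^\top D^{-1}\zeta)^{-N/2}\propto\Big(1-\frac{\delta}{1+\delta}\sum_i\ell_ic_i^2\Big)^{-N/2}.$$

This density is even in each $c_i$. For $i\ge2$, exchanging $c_2$ and $c_i$ shows that it is at least as large when the larger square sits at index $2$. Hence $\mathbb E[c_i^2/(1-c_1^2)\mid W]$ is maximised over $i\ge2$ at $i=2$. Cross terms vanish by evenness, so

$$\mathbb E\frac{\langle e,\zeta_\perp\rangle^2}{\|\zeta_\perp\|^2}\le\mathbb E\frac{c_2^2}{1-c_1^2}\to0$$

by Lem. A.4 and bounded convergence. □

### A.2 The least favourable prior

Let $\vartheta_1,\dots,\vartheta_n$ be independent, where $\vartheta_k$ is one coordinate of a uniform unit vector in $\mathbb R^{N-k+1}$. Working downwards from $m_n=1$, set

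$$w_k=\sqrt{m_k}\,\vartheta_k,\qquad m_{k-1}=m_k-w_k^2,\qquad \bar w=w/\|w\|. \tag{11}$$

The second moments of $w$ are proportional to the weights in the local argument of Giri & Kiefer (1964). Here we need the whole distribution.

Since $m_k=\prod_{j>k}(1-\vartheta_j^2)$, independence and the Efron–Stein inequality give

$$\mathbb Em_k=\frac{N-n}{N-k},\qquad \operatorname{Var}m_k=O(n/N^2),\qquad \|w\|^2=1-m_0\simeq\gamma. \tag{12}$$

Let $L$ be an independent Bartlett matrix. It is lower triangular with independent entries $L_{kk}\sim\chi_{N-k+1}$ and $L_{jk}\sim\mathcal N(0,1)$ for $j>k$. We use the following notation:

- $g_k\in\mathbb R^n$ is the part of column $k$ below the diagonal, and $\phi_k=L_{kk}\vartheta_k$.
- $w^{(k)}$ is $w$ with its first $k$ entries set to zero.
- $\mathcal F_k$ is generated by the variables $\vartheta_j$ and the columns $j$ of $L$ with $j>k$.

**Lemma A.6 (Exact isotropy).** *The vector $y=L^\top w$ has law $\mathcal N(0,I_n)$. Moreover, $(y_1,\dots,y_k)$ is independent of $\mathcal F_k$.*

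*Proof.* By polar decomposition, $\phi_k$ is standard Gaussian. So $(\phi_k,g_k)$, restricted to its nonzero coordinates, is a standard Gaussian vector independent of $\mathcal F_k$. Now

$$y_k=\sqrt{m_k}\,\phi_k+\langle w^{(k)},g_k\rangle,$$

and $\nu_k=(\sqrt{m_k},w^{(k)})$ is an $\mathcal F_k$-measurable unit vector. Thus $y_k$ is standard Gaussian given $\mathcal F_k$, and it is $\mathcal F_{k-1}$-measurable. Both claims follow by iteration. □

The group of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore satisfies Reiter's condition (Bondar & Milnes, 1981): for each compact subset $F$ and each $\iota>0$, there is a random element $M$ such that $ML'$ and $M$ are within $\iota$ in total variation for all $L'\in F$.

Choose $F$ with $\mathbb P(L\notin F)\le1/n$, and take $\iota=1/n$. **Our prior** draws this $M$ and the vector $\bar w$ of (11) independently, and inserts them in (8). Write $\mathbb P$ for the resulting joint law, and $\mathbb P_0$ for the same construction with $\delta=0$.

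Factor $Z_0=LU^\top$ by Gram–Schmidt, so the columns of $U$ form an orthonormal basis of $W$. Under $\mathbb P_0$, the matrix $Z_0$ is standard Gaussian and independent of $w$. So $w$, $L$ and $U$ are independent, $L$ is a Bartlett matrix, and $U$ is uniform. Under either law,

$$\zeta\propto Uy,\qquad h\propto Uy^*,\qquad\text{where } y=L^\top w,\quad y^*=L^{-1}w. \tag{13}$$

Let $\varphi$ be the density of $\zeta$ under $\mathbb P$ relative to the uniform law, and define $d\tilde{\mathbb P}=\varphi(\zeta)\,d\mathbb P_0$.

**Lemma A.7 (Transfer).** *Under $\tilde{\mathbb P}$:*

(a) *The pair $(\zeta,H)$ has the law in Lem. A.1. Given $(\zeta,W)$, the matrix $U$ is a uniform basis of $W$.*

(b) *The pair $(w,L)$ has its $\mathbb P_0$-law and is conditionally independent of $U$ given $y$.*

*If $\gamma s^2=O(1)$, then events of vanishing $\tilde{\mathbb P}$-probability have vanishing $\mathbb P$-probability.*

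*Proof.* Under $\mathbb P_0$, Lem. A.6 makes $\zeta=Uy/\|y\|$ uniform on the sphere of $W$ given $U$. So $U$ and $\zeta$ are conditionally independent given $W$. Reweighting by $\varphi(\zeta)$ preserves conditional laws given $\zeta$, which proves (a). The weight depends only on $(U,y)$ and integrates to one over $U$, which proves (b).

The laws $\mathbb P$ and $\tilde{\mathbb P}$ differ only in the law of $\|z\|^2$ given $\zeta$. Under $\tilde{\mathbb P}$ it is $\chi_N^2$. Under $\mathbb P$, write $z=D^{1/2}g$ with $g$ standard Gaussian. Then $\|z\|^2=\tau X$, where $X=\|g\|^2\sim\chi^2_N$ is independent of $\zeta$, and

$$\tau=\frac{1}{\zeta^\top D^{-1}\zeta}=\frac{1+\delta x_1^0}{1+p\delta},\qquad \mathbb E(\tau-1)^2=\frac{2\gamma s^2}{(1-\gamma)(N+2)}=O(1/N).$$

Therefore, under $\mathbb P$,

$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac N2(\tau-1-\log\tau)+\frac12(X-N)(\tau-1)=O_P(1).$$

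The last claim follows from $\mathbb P(E)\le e^k\tilde{\mathbb P}(E)+\mathbb P(\log(d\mathbb P/d\tilde{\mathbb P})>k)$. □

### A.3 Converse for the calibrated direction (Thm. 3.1, first bound)

By Lem. A.7, it suffices to work under $\tilde{\mathbb P}$. By (9), either estimator supplies a unit vector $e\in W$ that depends on $Z=MLU^\top$ and an independent random seed. By (13), its target depends only on $(w,L,U)$.

The choice of $M$ puts $(w,L,U,ML)$ within $2/n$ of $(w,L,U,M)$ in total variation. Since $M$ is independent of $(w,L,U)$, we may absorb it into the seed. In this subsection and the next, **$e$ is therefore a function of $U$ and an independent seed**.

By Lem. A.7(a), every such function is conditionally independent of $\zeta$ given $W$. Let $\Pi$ project onto $\operatorname{span}(e,\xi_1)$. Lem. A.5, applied to an orthonormal basis of this span, gives $\|\Pi\zeta_\perp\|=o_P(\|\zeta_\perp\|)$. Hence

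$$\sin^2\angle(e,\zeta)\ge\|(I-\Pi)\zeta_\perp\|^2\simeq\|\zeta_\perp\|^2\simeq r_u.\qquad\square$$

### A.4 Converse for the residual direction (Thm. 3.1, second bound)

By (13), the target is now $y^*$. We first identify the part of $y^*$ that can be predicted from $y$. Put

$$\Lambda=\operatorname{diag}\Big(\frac{N-n}{(N-k)^2}\Big)_{k\le n},\qquad \Delta=y^*-\Lambda y,\qquad \epsilon_0^2=nN^{-3}.$$

**Lemma A.8.** *If $e\in\mathbb R^n$ has $\|e\|\le1$ and is conditionally independent of $(w,L)$ given $y$, then $\langle e,\Delta\rangle=O_P(\epsilon_0)$.*

*Proof.* Note that $N-k$ is of order $N$ for all $k\le n$. The singular values of $L$ lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). So, for some constant $K_0$, both $\|L\|\le K_0\sqrt N$ and $\|L^{-1}\|\le K_0/\sqrt N$ hold with probability tending to one.

Let $B_k$ be the inverse of the block of $L$ with indices above $k$, padded with zeros. Reset $B_k$ to zero if its norm exceeds $K_0/\sqrt N$. It is $\mathcal F_k$-measurable, and on the event just described $B_kg_k=L^{-1}g_k$ for all $k$.

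Let $\mathbf e_k$ be the coordinate vectors, and put $d_k=w_k/L_{kk}=\sqrt{m_k}\phi_k/L_{kk}^2$. Then

$$y^*=L^{-1}\operatorname{diag}(L_{kk})\,d=\sum_kd_k(\mathbf e_k-L^{-1}g_k).$$

Chi-square moments give $\mathbb E\big(d_k-\sqrt{m_k}\phi_k/(N-k)\big)^2=O(N^{-3})$. Also $\|L^{-1}\operatorname{diag}(L_{kk})\|=O_P(1)$. Consequently,

$$\langle e,y^*\rangle=\sum_kX_k+O_P(\epsilon_0),\qquad X_k=\frac{\sqrt{m_k}}{N-k}\,\phi_k\langle e,\mathbf e_k-B_kg_k\rangle.$$

Let $\mathcal H_k=\sigma(\mathcal F_k,y,e)$, which grows as $k$ decreases. By Lem. A.6 and the hypothesis on $e$, conditioning $(\phi_k,g_k)$ on $\mathcal H_k$ is the same as conditioning on $(\mathcal F_k,y_k)$. Its conditional law is thus $\mathcal N(y_k\nu_k,I-\nu_k\nu_k^\top)$. In particular,

$$\mathbb E[\phi_k\mid\mathcal H_k]=\sqrt{m_k}\,y_k,\qquad \operatorname{Var}(\phi_k\mid\mathcal H_k)=1-m_k\le\|w\|^2,$$

$$\mathbb E[\phi_kg_k\mid\mathcal H_k]=(y_k^2-1)\sqrt{m_k}\,w^{(k)}.$$

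Gaussian fourth moments then give

$$\operatorname{Var}(X_k\mid\mathcal H_k)=O(N^{-2})\big(e_k^2\|w\|^2+(1+y_k^4)/N\big).$$

As $\mathbb E\|w\|^2=n/N$, the martingale $\sum_k(X_k-\mathbb E[X_k\mid\mathcal H_k])$ has variance $O(\epsilon_0^2)$. The conditional means sum to

$$\Big\langle e,\ \sum_k\frac{m_ky_k}{N-k}\mathbf e_k-\sum_k\frac{m_k(y_k^2-1)}{N-k}B_kw^{(k)}\Big\rangle.$$

By (12), the first sum differs from $\Lambda y$ by a vector of mean squared norm $O(n^2/N^4)=O(\epsilon_0^2)$. The terms of the second sum are martingale differences for $(\mathcal F_k)$, each of mean squared norm $O(N^{-3})$. That sum is therefore $O_P(\epsilon_0)$ as well. □

*Proof of the second bound.* Express $e$ in the basis $U$, so the error is $\sin^2\angle(e,y^*)$. Put $\upsilon=n/(N(N-n))$. Since $LL^\top$ is Wishart and independent of $w$, the ratio $\|w\|^2/\|y^*\|^2$ is $\chi^2_{N-n+1}$. Thus $\|y^*\|^2\simeq\upsilon$. Also $\epsilon_0^2=o(\gamma\upsilon)$.

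Let $\mu_j=n^{-1}\operatorname{tr}\Lambda^j$. Comparing sums with integrals gives

$$n\mu_1^2=\big(1-\gamma+O(1/N)\big)\upsilon,\qquad n\mu_2=\big(1-\gamma+\gamma^2/3+O(1/N)\big)\upsilon, \tag{14}$$

where $1/N=o(\gamma)$.

Let $\Delta'$ be the component of $\Delta$ orthogonal to $\operatorname{span}(y,\Lambda y,e)$, and put $y'=\Lambda y+\Delta'$. By Lem. A.7(b), Lem. A.8 applies to an orthonormal basis of this span. Hence $\|y^*-y'\|^2=o_P(\gamma\upsilon)$. For $f\in\{y,e\}$,

$$\operatorname{dist}^2(y',\mathbb Rf)=\|\Delta'\|^2+\operatorname{dist}^2(\Lambda y,\mathbb Rf). \tag{15}$$

First take $f=y$. Since $\sin^2\angle(y^*,y)=\sin^2\angle(h,\zeta)\simeq\gamma$, the left side is asymptotic to $\gamma\upsilon$. The entries of $\Lambda-\mu_1I$ are $O(\gamma/N)$. So (14) and Chebyshev's inequality give

$$\operatorname{dist}^2(\Lambda y,\mathbb Ry)\le\|(\Lambda-\mu_1I)y\|^2=\big(\gamma^2/3+o_P(\gamma)\big)\upsilon.$$

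It follows that $\|\Delta'\|^2\ge(\gamma-\gamma^2/3-o_P(\gamma))\upsilon$.

Now take $f=e$, and put $y_\perp=\|y\|U^\top\zeta_\perp$. Then

$$\operatorname{dist}(\Lambda y,\mathbb Re)\ge\operatorname{dist}\big(\Lambda y_\perp,\operatorname{span}(e,\Lambda U^\top\xi_1)\big).$$

This span depends only on $U$ and the seed. For each vector $f'$ of an orthonormal basis of it, Lem. A.5 gives $\langle\Lambda f',y_\perp\rangle=o_P(\|\Lambda\|\|y_\perp\|)$. As $\Lambda$ has bounded condition number, the right side is asymptotic to $\|\Lambda y_\perp\|$.

By Lem. A.7(a), the direction of $y_\perp$ is uniform. Hence $\|\Lambda y_\perp\|^2\simeq\mu_2\|y_\perp\|^2\simeq n\mu_2r_u$. Insert both lower bounds in (15). Their sum is at least of order $\gamma\upsilon$, so replacing $y'$ by $y^*$ costs only a factor $1-o_P(1)$. We obtain

$$\sin^2\angle(e,y^*)\ge(1-o_P(1))\Big[\gamma-\frac{\gamma^2}3+\Big(1-\gamma+\frac{\gamma^2}3\Big)(1-\kappa)\Big].$$

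The bracket equals $r_v-\gamma^2\kappa/3$. Finally, $\limsup s\le1$ implies $\kappa\to0$ by (3) and (7). This completes the proof of Thm. 3.1. □

### A.5 Attained radii (Thm. 4.1)

Lems. A.1 and A.4 give the claims about $\hat s$, $\hat u$ and $\hat r_u$. Since $r_v=\gamma+(1-\gamma)r_u$, we also have $\hat r_v\simeq r_v$.

Write $h=\sqrt B\,\zeta+\sqrt{1-B}\,f$, where $1-B\simeq\gamma$. Given $(\zeta,W,B)$, the vector $f$ is uniform on the sphere of $W\cap\zeta^\perp$. Hence

$$\mathcal E_v(\hat v)=1-\langle h,\xi_1\rangle^2=1-Bc_1^2+O_P(n^{-1/2})\sqrt{(1-B)(1-c_1^2)}.$$

The square root is at most $1-Bc_1^2$, and $1-Bc_1^2=(1-B)+B(1-c_1^2)\simeq r_v$. □

### A.6 Euclidean and closed-form radii (Props. 4.1–4.2)

*Proof of Prop. 4.1.* Let $Y\in\mathbb R^{(n-1)\times N}$ hold the coordinates of the data in an orthonormal basis of $v_\star^\perp$. By (8), $Y$ has i.i.d. Gaussian columns, has row space $H$, and is independent of $z$. So $Y=(YY^\top)^{1/2}O^\top$, where $O$ is a uniform frame independent of $(YY^\top,z)$.

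The vector $\xi_1$ depends only on $(H,z)$. Given $(H,z,YY^\top)$, the vector $O^\top\xi_1$ therefore has a uniform direction $\vartheta$ and squared length $\mathcal E_v(\hat v)$. Since $\hat v=\pm Z\xi_1$,

$$\|\hat v\|^2\sin^2\angle(\hat v,v_\star)=\|Y\xi_1\|^2=\mathcal E_v(\hat v)\,\vartheta^\top YY^\top\vartheta.$$

Interlacing gives $\lambda_i(YY^\top)\le\lambda_i(S)$. So the conditional $(1-\alpha')$-quantile of the last factor never exceeds $q_{\alpha'}(S)$. □

*Proof of Prop. 4.2.* Write $\|f\|_B^2=f^\top Bf$, and rescale so that $\|\hat u\|_{\hat C}=1$ and $\hat v=\hat C\hat u$. Rayleigh quotients give

$$(1+\delta)\frac{1-a_0}{1+a_0}\le\hat\lambda\le(1+\delta)\frac{1+a_0}{1-a_0}.$$

At $\delta=0$, the upper bound is at most $(1-a_0)^{-2}$. By convexity, $(1+a_0)/(1-a_0)^3<1+8a_0$ on $(0,1/4]$. These facts prove the two claims about the guard.

For $f\perp v_\star$, we have $\Sigma f=C_\star f$. Therefore

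$$\begin{aligned}(\hat\lambda-1)|f^\top\hat v|&=\big|f^\top(\hat\Sigma-\Sigma)\hat u-f^\top(\hat C-C_\star)\hat u\big|\\&\le a_0\|f\|_{C_\star}\big(\|\hat u\|_\Sigma+\|\hat u\|_{C_\star}\big)\le\frac{a_0(\sqrt{\hat\lambda}+1)}{1-a_0}\|f\|_{\hat C}.\end{aligned}$$

Thus $|f^\top\hat v|\le\varrho\|f\|_{\hat C}$. Maximising over $\|f\|_{\hat C}=1$ gives the whitened angle. Maximising over $\|f\|=1$ gives the Euclidean angle. □

### A.7 Decision guarantees (Cors. 3.1 and 5.1)

*Proof of Cor. 3.1.* Define the directions arbitrarily when the procedure abstains. If it returns a radius below (5), then either its certificate is false or its error violates (5). Under the prior, these events have probabilities at most $\alpha$ and $o(1)$. Some model has probability no larger than the prior average. □

*Proof of Cor. 5.1.* (i) By Lem. A.1, the relevant laws depend only on $(n,T,T_c,\delta)$. The choice of $\lambda_\alpha$ controls null returns. Each probability in the definition of $k_\alpha$ is right-continuous in $k$, so it is at most $\alpha$ at $k_\alpha$.

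(ii) Thm. 4.1 holds along every sequence of gaps, and hence uniformly in $\delta>0$. Thus $k_\alpha\to1$. By Lem. A.2, the threshold $\lambda_\alpha$ corresponds to a value of $t_1$ that is at most $2+o(1)$. If $\liminf s>1$, then $\hat s\simeq s$ shows that $t_1$ exceeds this value with probability tending to one. Finally, $\omega=O(1+s)$ gives $\liminf\kappa>0$.

(iii) By (1), $\delta_\star(\varepsilon)>\delta_c$ exactly when $\varepsilon<\varepsilon_c$. Invertible changes of coordinates act transitively on $\mathcal M(\delta)$ and preserve $A$ and $\varepsilon$. So every model in $\mathcal M(\delta_\star(\varepsilon))$ arises with the given $A$ and $\varepsilon$. Now apply (ii) and Cor. 3.1. □
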